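# A Short Proof of Mind Change Speed-up for Learning from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber proved that an indexed family with decidable equivalence and no proper inclusions can be learnt from positive data with at most $h(n)$ mind changes on the languages with indices up to $n$, for any recursive non-decreasing unbounded $h$. We give a simpler proof of this theorem. The indices are split in advance into finite blocks, and candidates in a block are compared two at a time, so that each block yields at most one conjecture. With different blocks, the same procedure proves their speed-up theorems for automatic learners, which had needed a separate and much longer construction. There it also replaces a multiplicative constant by an additive one.

**Keywords:** Inductive inference, positive data, automatic learners, mind changes, speed-up.

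## 1 Introduction

We work in Gold's model of learning in the limit [Gol67]. A learner receives the elements of an unknown language one at a time, and its conjectures must settle on a correct index. For an indexed family $L_0,L_1,\ldots$, let $\mathbf{F_M}(n)$ be the largest number of mind changes that a learner $\mathbf M$ makes on any of $L_0,\ldots,L_n$. This measure goes back to Bārzdiņš and Freivalds [BF72], who used it for classes of recursive functions. Bārzdiņš, Kinber and Podnieks [BKP74] showed that, for such classes, decidable equivalence permits arbitrarily slow recursive growth of $\mathbf{F_M}$ (see also the survey [FBP91]).

Jain and Kinber [JK12, JK13] carried the question over to languages. Their main theorem [JK13, Theorem 4] gives arbitrarily slow recursive growth when equivalence is decidable and no language of the family properly contains another. Their learner counts its own mind changes and applies an inverse of $h$ to the count, to determine which competitors must be excluded before the next change. They also obtain speed-up for automatic learners when each language is comparable with at most $c$ languages of the family [JK13, Theorems 15–17]. For this they use a second learner, whose memory has $c^2+c+4$ components subject to eight conditions. That learner is then modified twice to reach the general bound.

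In this paper, one short procedure proves all of these results. For the main theorem (Theorem 2 below), the learner never consults its own mind changes, and no invariant relating them to the remaining candidates is needed. The bound comes from counting blocks.

The saving is larger in the automatic case (Theorem 6 and Corollary 7). A single formula places every language in an earlier block than its proper supersets, so the procedure need not deal with inclusions at all. It tests the data against only two languages at a time, so an automatic learner can run it as it stands. We use no result of [JK13]. Its other bounds, for families violating the hypotheses above and for consistent learners, are not treated here.

Several ingredients are known.

- The outer loop is Gold's identification by enumeration, applied to blocks.
- It is folklore that a finite family of incomparable languages can be identified with one conjecture; see [dJV18].
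- Postponing a conjecture until its rivals are refuted is the idea behind the proofs in [JK13]. The automatic learner there also works in phases, discards indices from both ends of a range, and simulates a Turing machine at one step per datum (to compute the inverse of $h$).
- Layering a partial order into antichains is familiar from Mirsky's theorem [Mir71]. Trying smaller languages first is standard for learners with limited memory; see [KMSV26] for a recent instance.

Our contribution is the reduction of both settings to the same two-candidate procedure, together with the choice of blocks that achieves this in the presence of inclusions.

## 2 Preliminaries

We write $N$ for $\{0,1,2,\ldots\}$ and $\subset$ for proper inclusion. An *indexed family* is a sequence $\mathcal L=(L_i)_{i\in N}$ of subsets of $N$ for which "$x\in L_i$" is decidable from $i$ and $x$. It has *decidable equivalence* if "$L_i=L_j$" is decidable from $i$ and $j$. An index $i$ is *minimal* if $L_j\ne L_i$ for all $j<i$.

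A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs; $\#$ is a pause symbol. The text is *fat* if every element of $L$ occurs infinitely often. For a finite sequence $\sigma$, $\mathrm{content}(\sigma)$ is the set of its entries other than $\#$.

A *learner* $\mathbf M$ computably maps finite sequences to indices or to the symbol ?, meaning "no conjecture yet". It **TxtEx**-*learns* $\mathcal L$ if, on the initial segments of any text for any $L\in\mathcal L$, its outputs converge to an index for $L$. The learners we construct use the indices of $\mathcal L$ itself.

A *mind change* occurs when an output other than ? is followed by a different output. We let $\mathbf{F_M}(n)$ be the supremum of the number of mind changes of $\mathbf M$ over all texts for $L_0,\ldots,L_n$.

We describe a learner by a procedure that reads the text and occasionally issues a conjecture. The output on $\sigma$ is then the last conjecture issued within $|\sigma|$ computation steps, or ? if there is none.

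**Definition 1** [BKP74, JK13] An indexed family $\mathcal L$ satisfies the *absolute speed-up theorem* (AST) if, whenever $r$ is recursive and $\mathbf M$ learns $\mathcal L$, some learner $\mathbf M'$ for $\mathcal L$ and some constant $c$ satisfy $r(\mathbf{F_{M'}}(n))\le\max(\mathbf{F_M}(n),c)$ for all $n$.

## 3 Speed-up for Indexed Families

The idea is that, of two different languages in the family, at least one fails to contain the target, and the text will reveal this. So any finite set of candidates can be reduced to a single one without making a conjecture.

**Theorem 2** [JK13, Theorem 4] *Suppose $\mathcal L=(L_i)_{i\in N}$ is an indexed family with decidable equivalence, in which $L_i\subseteq L_j$ implies $L_i=L_j$. Suppose $h$ is recursive, non-decreasing and unbounded.*

*Then some learner $\mathbf M$ **TxtEx**-learns $\mathcal L$ with $\mathbf{F_M}(n)\le h(n)$ for all $n$.*

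**Proof.** Let the block $B_k$ consist of the minimal indices $i$ with $h(i)=k$. It is finite, and it can be listed from $k$ by testing $i=0,1,\ldots$ until $h(i)>k$. The learner runs the following procedure.

> For $k=0,1,2,\ldots$, execute stage $k$: let $S=B_k$, and repeat steps 1 and 2 while $S\neq\emptyset$.
>
> 1. Let $a=\min(S)$ and $b=\max(S)$. If $a=b$, conjecture $a$.
> 2. Search the text for an $x\neq\#$ outside $L_a\cap L_b$. When one is found, remove $a$ from $S$ if $x\notin L_a$, and remove $b$ otherwise.

A stage issues at most one conjecture, because the next removal after a conjecture empties $S$.

Consider a text for $L_i$, where $i\in B_t$. By the hypothesis on inclusions,

$$L_i\not\subseteq L_j\quad\text{for all } j\in B_0\cup\cdots\cup B_t \text{ with } j\ne i. \tag{$*$}$$

So, in stages $0,\ldots,t$, the search succeeds unless $a=b=i$, in which case it runs forever. Also, $i$ is never removed. Hence every stage before $t$ ends, and in stage $t$ the set $S$ shrinks to $\{i\}$. The learner then conjectures $i$ and issues nothing further. It has made at most $t$ mind changes.

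Each of $L_0,\ldots,L_n$ has a minimal index $i\le n$, for which $t=h(i)\le h(n)$. ∎

We record what this verification used, since Section 5 applies it to other blocks.

**Remark 3** Let $B_0,B_1,\ldots$ be any disjoint finite sets of indices, and let $i\in B_t$ satisfy $(*)$. Suppose each search returns an element of $L_i-(L_a\cap L_b)$ if there is one, and runs forever otherwise. Then the argument above shows that the procedure converges to $i$ with at most $t$ mind changes.

As in [JK13], AST follows by choosing $h$ to grow slowly enough.

**Corollary 4** [JK13, Corollary 5] *Every family $\mathcal L$ as in Theorem 2 satisfies AST.*

**Proof.** Let $r$ and $\mathbf M$ be given. If $\mathbf{F_M}$ is bounded by a constant $d$, take $\mathbf M'=\mathbf M$ and $c=\max(r(0),\ldots,r(d))$.

Otherwise, let $n_0=0$. For $k\ge1$, search for $j$ and $\sigma$ such that $\mathrm{content}(\sigma)\subseteq L_j$ and $\mathbf M$ makes at least $r(k)$ mind changes on $\sigma$. The search succeeds because $\mathbf{F_M}$ is not bounded. Let $n_k=\max(j,n_{k-1}+1)$. As $\sigma$ extends to a text for $L_j$, we have $\mathbf{F_M}(n)\ge r(k)$ for all $n\ge n_k$.

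Obtain $\mathbf M'$ from Theorem 2 with $h(n)=\max\{k:n_k\le n\}$. For any $n$, the number $k=\mathbf{F_{M'}}(n)$ satisfies $n_k\le n$. So either $k=0$ or $r(k)\le\mathbf{F_M}(n)$, and $c=r(0)$ suffices. ∎

## 4 Automatic Families and Learners

From now on, indices and data are strings over finite alphabets. Minima and maxima of sets of strings refer to the length-lexicographic order.

The *convolution* of several strings is obtained by writing them on parallel tracks, aligned at the left and padded to equal length. A relation is *automatic* if the convolutions of its tuples form a regular set. A function is automatic if its graph is. We use the following standard result.

**Proposition 5** ([KN95]; see also [CJSS13, Section 2]) *A relation that is first-order definable from automatic relations is automatic. An automaton for it can be computed from the defining formula and automata for the given relations.*

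A family $\{L_\alpha:\alpha\in I\}$ is *automatic* if $I$ is regular and the relation "$\alpha\in I$ and $x\in L_\alpha$" is automatic. By Proposition 5 the minimal indices form a regular set. So we may assume, as in [JK13], that the indexing is one-to-one.

An *automatic learner* [JLS10] has a fixed initial memory and conjecture. It is given by an automatic function from the old memory and the current datum to the new memory and conjecture. The memory is a string and, as in [JK13], is not restricted further.

We let $\mathbf{F_Q}(\alpha)$ be the supremum of the number of mind changes of $\mathbf Q$ on languages whose indices are length-lexicographically at most $\alpha$. For learning from fat texts, only fat texts are counted.

## 5 Speed-up for Automatic Families

We now allow inclusions and keep the procedure unchanged. It suffices to choose blocks for which $(*)$ still holds, and to observe that an automatic learner can run the procedure.

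**Theorem 6** *Suppose $\{L_\alpha:\alpha\in I\}$ is a one-to-one automatic family in which $s(\alpha)=\mathrm{card}(\{\beta\in I:L_\beta\subset L_\alpha\})$ is finite for every $\alpha$. Suppose $h$ is recursive, non-decreasing and unbounded. Then there is an automatic learner $\mathbf Q$ such that:*

*(a) On every fat text for $L_\alpha$, $\mathbf Q$ converges to $\alpha$ with at most $h(|\alpha|)+s(\alpha)$ mind changes.*

*(b) If every difference $L_\alpha-L_\beta$ is empty or infinite, the same holds on all texts.*

**Proof.** Let $B_k=\{\alpha\in I:\rho(\alpha)=k\}$, where

$$\rho(\alpha)=s(\alpha)+\min\{h(|\beta|):\beta\in I,\ L_\alpha\subseteq L_\beta\}.$$

Taking $\beta=\alpha$ gives $\rho(\alpha)\le h(|\alpha|)+s(\alpha)$. On passing from a language to a proper superset, the first summand increases and the second does not decrease. So proper supersets lie in later blocks, which is $(*)$.

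The blocks are finite and can be listed. Indeed, each set $D(\beta)=\{\alpha\in I:L_\alpha\subseteq L_\beta\}$ is finite. By Proposition 5 we can compute from $\beta$ an automaton for it, and hence a list of it. Every member of $B_k$ lies in $D(\beta)$ for one of the finitely many $\beta$ with $h(|\beta|)\le k$. We can evaluate $\rho$ on these candidates, since $s(\alpha)=\mathrm{card}(D(\alpha))-1$ and the minimum is attained at some $\beta$ with $|\beta|\le|\alpha|$.

Thus a one-tape Turing machine can carry out everything in the procedure of Theorem 2 except the searches. We let it enter a state *guess* to conjecture $a$, and a state *wait* to request a search. On both occasions it has $a$ and $b$ written on two reserved tracks, starting at the left end of the tape. After a search it is resumed in a state *remove-a* or *remove-b*.

The memory of $\mathbf Q$ is the convolution of the current conjecture (initially ?) and the used part of the tape, with the state marked in the scanned cell. On a datum $x$, $\mathbf Q$ acts as follows.

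- If the state is not *wait*, it ignores $x$ and performs one machine step. In state *guess*, it also makes $a$ its conjecture.
- If the state is *wait* and $x\in(L_a\cap L_b)\cup\{\#\}$, it changes nothing.
- Otherwise, it changes the state to *remove-a* if $x\notin L_a$, and to *remove-b* if $x\in L_a$.

A machine step rewrites at most two adjacent cells by a fixed rule, so it is automatic. Reading off a track and testing membership in $L_a$ or $L_b$ are also automatic. Hence $\mathbf Q$ is automatic by Proposition 5.

So $\mathbf Q$ runs the procedure, with each search inspecting the part of the text that is still to come. Suppose the text is for $L_\alpha$ and $L_\alpha-(L_a\cap L_b)\neq\emptyset$. Elements of this set occur at infinitely many positions: in (a) because the text is fat, and in (b) because the set is infinite. So the search finds one. By Remark 3, $\mathbf Q$ converges to $\alpha$ with at most $\rho(\alpha)$ mind changes. ∎

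**Corollary 7** *Suppose each language of a one-to-one automatic family is comparable under inclusion with at most $c$ languages of the family, itself included. Suppose $h$ is recursive, non-decreasing and unbounded, and let $g(n)=\max(h(n),1)$.*

*Then some automatic learner $\mathbf Q$ learns the family from fat texts with*

$$\mathbf{F_Q}(\alpha)\ \le\ g(|\alpha|)+c-2\ \le\ c\cdot g(|\alpha|)-1.$$

*If every difference of two languages of the family is empty or infinite, this holds for arbitrary texts.*

**Proof.** Apply Theorem 6 to the function $g-1$. The first inequality follows because $s\le c-1$ and $g$ is non-decreasing. The second is equivalent to $(c-1)(g(|\alpha|)-1)\ge0$. ∎

The bound $c\cdot g(|\alpha|)-1$ is that of Theorems 16 and 17 of [JK13]. Their Theorem 15 is the case $h(n)=\lceil n/k\rceil$, with the weaker factor $c^2$ in place of $c$.

Theorem 17 of [JK13] assumes that the languages are "pairwise infinitely different", a term not defined there. We have read it as saying that non-empty differences are infinite. The next remark, which is not used above, shows that infinite symmetric differences would not suffice. Its counting argument is the usual one for automatic learners [JLS10].

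**Remark 8** For $u\in\{0,1\}^n$ and $n,j\ge1$, let

$$K_u=(\{0,1\}^n-\{u\})\cup u2^+3^*,\qquad K_{u2^j}=\{0,1\}^n\cup(u2^+3^*-u2^j3^*).$$

These languages form an automatic family. They are pairwise incomparable and have infinite symmetric differences. Suppose an automatic learner learns them from arbitrary texts.

By the pumping lemma, the new memory is at most a constant longer than the longer of the old memory and the datum. So after $n$ data of length $n$ there are only $2^{O(n)}$ possible memories. For large $n$ this is less than $\binom{2^n}{n}$. Hence two sequences $\sigma,\sigma'$ of length $n$, listing different $n$-element subsets of $\{0,1\}^n$, lead to the same memory. Choose $u\in\mathrm{content}(\sigma')-\mathrm{content}(\sigma)$.

By the locking sequence lemma [BB75], there is a sequence $\tau$ over $K_u\cup\{\#\}$ such that the learner outputs the index $u$ on $\sigma\tau$ and on all its extensions over $K_u\cup\{\#\}$. Choose $j$ so that $\tau$ avoids $u2^j3^*$, and let $T$ be a text for $K_{u2^j}-\{u\}$, which is a subset of $K_u$. The learner converges to $u$ on $\sigma\tau T$, and therefore also on $\sigma'\tau T$. The latter is a text for $K_{u2^j}$, a contradiction.

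## 6 Conclusion

The speed-up theorems of Jain and Kinber follow from one property of the families concerned: they can be effectively split into finite blocks so that proper supersets come in later blocks. Pairwise elimination then costs at most one conjecture per block, for both general and automatic learners.

For automatic learners the argument needs refuting data to recur, and Remark 8 shows that some further assumption of this kind is necessary even for incomparable languages. We do not settle the broader question, raised in [JK13], of which automatically learnable families admit speed-up on arbitrary texts.

## References

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[BF72] J. Bārzdiņš and R. Freivalds. On the prediction of general recursive functions. *Soviet Mathematics Doklady*, 13:1224–1228, 1972.

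[BKP74] J. Bārzdiņš, E. Kinber, and K. Podnieks. Concerning synthesis and prediction of functions. In *Theory of Algorithms and Programs, vol. 1*, pages 117–128. Latvian State University, 1974. In Russian; cited after [JK13].

[CJSS13] J. Case, S. Jain, S. Seah, and F. Stephan. Automatic functions, linear time and learning. *Logical Methods in Computer Science*, 9(3), 2013.

[dJV18] D. de Jongh and A. L. Vargas Sandoval. Finite identification with positive and with complete data. ILLC preprint PP-2018-10, University of Amsterdam, 2018.

[FBP91] R. Freivalds, J. Bārzdiņš, and K. Podnieks. Inductive inference of recursive functions: Complexity bounds. In *Baltic Computer Science*, volume 502 of *LNCS*, pages 111–155. Springer, 1991.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.

[JK12] S. Jain and E. Kinber. Mind change speed-up for learning languages from positive data. In *STACS 2012*, volume 14 of *LIPIcs*, pages 350–361, 2012.

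[JK13] S. Jain and E. Kinber. Mind change speed-up for learning languages from positive data. *Theoretical Computer Science*, 489–490:37–47, 2013.

[JLS10] S. Jain, Q. Luo, and F. Stephan. Learnability of automatic classes. In *LATA 2010*, volume 6031 of *LNCS*, pages 321–332. Springer, 2010.

[KMSV26] J. Kleinberg, A. Mehrotra, A. Saberi, and G. Velegkas. On language generation in the limit with bounded memory. arXiv:2605.30324, 2026.

[KN95] B. Khoussainov and A. Nerode. Automatic presentations of structures. In *LCC 1994*, volume 960 of *LNCS*, pages 367–392. Springer, 1995.

[Mir71] L. Mirsky. A dual of Dilworth's decomposition theorem. *American Mathematical Monthly*, 78:876–877, 1971.
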